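# Improved bounds on the worst-case capacity of connected sum-networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum-network is a directed acyclic network with unit-capacity edges in which each of $n$ terminals must recover, without error, the sum of $m$ sources. Rai, Dey and Shenvi showed that the rate $2/\mu$, where $\mu=\min\{m,n\}\ge2$, is achievable whenever every source has a path to every terminal. They left open whether this can be improved. We show that, over every finite field, their bound is tight only for $\mu=2,3$. For $\mu=4$ the worst-case capacity is exactly $5/9$. For large $\mu$ it lies between $(3-o(1))/\mu$ and $(2+\sqrt2)/\mu$. The upper bound comes from a network with one layer of relays and exponentially many terminals, each hearing at most two relays. Among networks of that form with $m$ sources, the worst-case capacity is $(2+\sqrt2-o(1))/m$. Our codes are linear, and our upper bounds hold for all zero-error codes.

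## I. Introduction

Ahlswede et al. [1] showed that the multicast capacity of a network is determined by its source-terminal min-cuts, and linear codes attain this capacity [2]. In particular, connectivity guarantees rate one however many terminals there are.

This guarantee fails for a *sum-network*, in which all $n$ terminals want the sum of $m$ sources. Call such a network *connected* if every source has a path to every terminal, and put $\mu=\min\{m,n\}$. Ramamoorthy [3] proved that connectivity gives rate one when $\mu\le2$. It does not when $m=n=3$ [4], [5].

Rai, Dey and Shenvi [6] proved that a connected network with $\mu\ge2$ has capacity at least $2/\mu$, and that a network $\mathcal S_3$ with $m=n=3$ has capacity exactly $2/3$. For $\mu>3$ they expected their bound to be very loose, but found neither a better code nor a network attaining it. Their separate conjecture on the case $m=n=3$ was proved in [7].

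Later work gave more networks of small capacity. Rai and Das [8] obtained every positive rational capacity, using order $q^2$ sources for capacity $1/q$. Tripathy and Ramamoorthy generalized this construction using graphs [9] and incidence structures [10], and obtained smaller examples. We know of no published improvement of the guarantee $2/\mu$, or determination of the worst case for any $\mu>3$.

Fix a finite field as the alphabet, and let $C(\mu)$ be the infimum of the zero-error capacities of connected sum-networks with $\min\{m,n\}=\mu$. The larger of $m$ and $n$ is unrestricted. We prove that $C(\mu)>2/\mu$ for all $\mu\ge4$, and that

$$
C(4)=\frac59,\qquad \frac{3-o(1)}{\mu}\le C(\mu)\le\frac{2+\sqrt2}{\mu}.
$$

So for large $\mu$ the bound of [6] can be multiplied by $1.5-o(1)$, but not by $1.71$. We do not determine the leading constant for general networks. We show that it is exactly $2+\sqrt2$, in terms of the number of sources, for networks that have one layer of relays and at most two relays per terminal, as $\mathcal S_3$ does.

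Section II gives the model. Section III proves the general upper bound and then treats the cases in turn. Section IV summarizes the results and what remains open.

## II. System model and definitions

We use the model of [6]. The network is a finite directed acyclic multigraph in which sources have no incoming edges and terminals have no outgoing edges. The alphabet is a finite field $F$. The upper bounds hold, with the same proofs, over every nontrivial finite abelian group.

In a $(k,l)$ code, source $i\in[m]$ holds $X_i\in F^k$. Each edge carries $l$ symbols, computed from the data available at its tail. The code is a *solution* if every terminal outputs $\sum_iX_i$ on every input. The *capacity* is the supremum of $k/l$ over all solutions, and the *linear coding capacity* is the supremum over linear solutions. For $A\subseteq[m]$, write $X_A=(X_i)_{i\in A}$ and $\Sigma_A=\sum_{i\in A}X_i$.

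We use two known results.

* A connected sum-network with $\mu\ge2$ has a linear solution of rate $2/\mu$ [6, Theorem 8].
* A sum-network has a linear $(k,l)$ solution if and only if its reverse does [11, Lemma 6]. The reverse is obtained by reversing all edges and exchanging sources with terminals.

By the second result, we may assume $m=\mu$ when constructing codes for general networks. We may also construct linear codes over the algebraic closure $\overline F$. The finitely many coefficients then lie in an extension of $F$ of some finite degree $e$, and expanding in a basis gives a linear $(ek,el)$ solution over $F$.

A *two-relay network* has the following form. There is a collection of edges called *relays*. Each relay has a nonempty set of sources, each of which has an edge to the tail of the relay. Each terminal has edges from the heads of one or two relays, and a direct edge from every source outside the sets of those relays. There are no other edges. Such a network is connected.

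For a family $\mathcal A$ of nonempty subsets of $[m]$, let $\mathcal N(\mathcal A)$ be the two-relay network with one relay for each $A\in\mathcal A$ and one terminal for each choice of one or two relays. Then $\mathcal S_3=\mathcal N(\{\{1,3\},\{2,3\}\})$. The same arrangement of relays and direct edges underlies [8]–[10]. Our examples are

$$
\mathcal B_m=\mathcal N(\text{all nonempty subsets of }[m]),\qquad
\mathcal T_4=\mathcal N(\text{all 3-subsets of }[4]).
$$

The network $\mathcal B_m$ has $\mu=m$. The network $\mathcal T_4$ has four sources and ten terminals.

## III. Worst-case capacity of sum-networks

We begin with an upper bound. In a solution of $\mathcal N(\mathcal A)$, let $Y_A$ be the message on the relay of $A$. It is a function of $X_A$. The following observation is also used in [9].

**Lemma 1.** *For $A,B\in\mathcal A$, the message $Y_A$ determines $\Sigma_A$, and $(Y_A,Y_B)$ determines $\Sigma_{A\cap B}$.*

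*Proof.* Setting the sources outside $A\cup B$ to zero does not change $Y_A$ or $Y_B$. The terminal that hears these relays then computes $\Sigma_{A\cup B}$ from them. The case $A=B$ is the first claim. The second follows from $\Sigma_{A\cap B}=\Sigma_A+\Sigma_B-\Sigma_{A\cup B}$. ∎

In the upper bounds, we take the sources independent and uniform, and normalize entropy so that $H(X_i)=1$. Then $H(Y_A)\le l/k$.

We need one inequality. Suppose $U$ and $V$ are conditionally independent given $(X,W)$, and $(U,V,W)$ determines $X$. Then $H(X|W)=I(X;U,V|W)=H(U,V|W)-H(U|X,W)-H(V|X,W)$. Subadditivity of $H(U,V|W)$ gives

$$
H(X|W)\le I(X;U|W)+I(X;V|W). \tag{1}
$$

The next proof applies (1) to one source at a time and adds the results by the chain rule, in the spirit of information-theoretic bounds for set disjointness [12].

**Theorem 2.** *For $m\ge3$, the capacity of $\mathcal B_m$ is at most $(2+\sqrt2)/m$.*

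*Proof.* Fix a $(k,l)$ solution. For integers $x,y\ge0$ with $x+y\le m-1$, choose a uniformly random partition

$$
[m]=P\sqcup Q\sqcup\{i\}\sqcup D,\qquad |P|=x,\quad |Q|=y.
$$

Put $A=[m]\setminus Q$ and $B=[m]\setminus P$. Let $w(x,y)$ be the average of $I(X_i;Y_A|X_D)$ over the partition.

Given $(X_i,X_D)$, the messages $Y_A$ and $Y_B$ depend only on $X_P$ and $X_Q$ respectively, so they are conditionally independent. Since $A\cap B=D\cup\{i\}$, Lemma 1 shows that $(Y_A,Y_B,X_D)$ determines $X_i$. By (1),

$$
w(x,y)+w(y,x)\ge1. \tag{2}
$$

Next choose a random set $A$ of size $m-y$, order it at random, and expand $I(X_A;Y_A)$ by the chain rule. The term for the element with $x$ successors has average $w(x,y)$. Hence

$$
\sum_{x=0}^{m-1-y}w(x,y)\le \frac lk. \tag{3}
$$

Let $t=\lceil m/\sqrt2\rceil$. Sum (3) over $0\le y<t$ and discard the terms with $x\ge t$. The remaining set of pairs $(x,y)$ is symmetric and has $t^2-\binom{2t-m}{2}$ elements. So (2) gives

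$$
\frac lk\ge\frac{t^2-\binom{2t-m}{2}}{2t}
=\Bigl(1-\frac1{\sqrt2}\Bigr)m-\frac{(t-m/\sqrt2)^2}{2t}+\frac{2t-m}{4t}.
$$

The integer $2t-m$ is at least $(\sqrt2-1)m>1$, and hence at least $2$. Also $0\le t-m/\sqrt2<1$. So the last two terms have a nonnegative sum, and $l/k\ge m/(2+\sqrt2)$. ∎

### A. The case of $\min\{m,n\}=4$

The bound of [6] is $1/2$ in this case. In the following code, the content of an edge depends only on which sources are upstream of it.

**Theorem 3.** *Over every finite field, every connected sum-network with $\mu=4$ has a linear $(5,9)$ solution.*

*Proof.* Assume $m=4$. Let $e_1,e_2,e_3,p_1,p_2$ be a basis of $F^5$, and put $p_3=-p_1-p_2$. For $i\in\{1,2,3\}$, with $i+1$ and $i+2$ taken cyclically in $\{1,2,3\}$, define

$$
v_{4i}=p_i,\quad v_{i4}=e_i,\quad v_{i,i+1}=e_{i+1}+p_{i+2},\quad v_{i,i+2}=-e_i-e_{i+1}-p_{i+2}.
$$

For each $i\in[4]$, the six vectors $v_{ij},v_{ji}$ with $j\ne i$ span $F^5$. This is clear for $i=4$. For $i=1$ they include

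$$
e_1,\quad p_1,\quad e_1+p_2,\quad e_2+p_3,\quad -e_2-e_3-p_1,
$$

which form a basis. The cases $i=2,3$ follow by cyclic symmetry. Therefore $\sum_{j\ne i}v_{ij}=0$ is, up to a scalar, the only relation among the six vectors.

Let $N_{ij}=\langle v_{ij},v_{ji}\rangle$. These spaces have dimension two. Whenever $\{i,j,a,b\}=[4]$, the uniqueness of the relation gives

$$
N_{ia}\cap N_{ib}=0,\qquad N_{ij}\cap(N_{ia}+N_{ib})=\langle v_{ij}\rangle. \tag{4}
$$

For $A\subseteq[4]$, define a space $K_A$ of vectors $z\in(F^5)^4$ supported on $A$ as follows.

* If $|A|\le1$, then $K_A=0$.
* If $A=\{i,j\}$, then $K_A$ consists of the vectors with $z_i=-z_j\in\langle v_{ij}+v_{ji}\rangle$.
* If $|A|=3$, then $K_A$ is the sum, over pairs $\{i,j\}\subset A$, of the spaces of vectors supported on $\{i,j\}$ with $z_i=-z_j\in N_{ij}$. This sum is direct by (4), so it has dimension six.
* If $A=[4]$, then $K_A$ consists of all vectors with $\sum_iz_i=0$.

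These spaces increase with $A$. The quotient $(F^5)^A/K_A$ has dimension $5,9,9,5$ for $|A|=1,2,3,4$ respectively.

We claim that if $z$ is supported on $A\cup B$, with $z|_A\in K_A$ and $z|_B\in K_B$, then $z\in K_{A\cup B}$. This is immediate if $A$ and $B$ are nested or disjoint. Three cases remain. In the last two, $A\cup B=[4]$, so by inclusion–exclusion it suffices to show that the entries of $z$ on $A\cap B$ sum to zero.

1. $A=\{i,a\}$ and $B=\{i,b\}$. Then $z_i\in N_{ia}\cap N_{ib}=0$, so $z=0$.
2. $A=\{i,a,b\}$ and $B=\{i,j\}$. Then $z_i$ lies in both $N_{ia}+N_{ib}$ and $\langle v_{ij}+v_{ji}\rangle$. By (4), $z_i=0$.
3. $A=\{i,j,a\}$ and $B=\{i,j,b\}$. There are $c,c'\in N_{ij}$ with
$$
z_i-c\in N_{ia},\quad z_j+c\in N_{ja},\quad z_i-c'\in N_{ib},\quad z_j+c'\in N_{jb}.
$$
By (4), $c-c'\in\langle v_{ij}\rangle\cap\langle v_{ji}\rangle=0$. Then $z_i-c\in N_{ia}\cap N_{ib}=0$, and likewise $z_j+c=0$. So $z_i+z_j=0$.

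By the claim, the coset $X_{A\cup B}+K_{A\cup B}$ is a linear function of the cosets $X_A+K_A$ and $X_B+K_B$. Let every edge carry $X_A+K_A$, where $A$ is the set of sources upstream of it. A node computes this by combining its inputs two at a time. Each terminal obtains the coset for $A=[4]$, which is the sum. ∎

The matching upper bound uses a conditionally independent copy of some of the sources, a device due to Zhang and Yeung [13].

**Theorem 4.** *Over every finite field, the capacity and the linear coding capacity of $\mathcal T_4$ are $5/9$. Hence $C(4)=5/9$.*

*Proof.* By Theorem 3, only the upper bound is needed. Fix a $(k,l)$ solution, and write $Y_a$ for the message of the relay that omits source $a$.

Let $\{i,j,a,b\}=[4]$. By Lemma 1, $(Y_a,Y_b)$ determines $X_i+X_j$, and therefore also $X_a$ and $X_b$. So

$$
\nu_{ij}:=H(X_{[4]}|Y_a,Y_b)=H(X_i|Y_a,Y_b),
$$

and

$$
H(Y_a)+H(Y_b)\ge4-\nu_{ij}. \tag{5}
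$$

We will show that

$$
3-H(Y_4)\ge\nu_{12}+\nu_{13}+\nu_{23}. \tag{6}
$$

The left side equals $H(X_1|Y_4)+H(X_2,X_3|X_1,Y_4)$. The second term is at least $H(X_2|Y_1,Y_4)=\nu_{23}$, because $(Y_1,Y_4)$ determines $X_1$.

For the first term, put $W=(Y_4,X_4)$. Given $(X_1,W)$, draw a conditionally independent copy $(X_2',X_3')$ of $(X_2,X_3)$. Let $Y_2'$ be the message that the relay omitting source $2$ computes from $(X_1,X_3',X_4)$. Then $Y_3$ and $Y_2'$ are conditionally independent given $(X_1,W)$, and $(X_1,W,Y_2')$ has the same distribution as $(X_1,W,Y_2)$.

The messages $Y_3$ and $Y_2'$ are those sent on the input $(X_1,X_2,X_3',X_4)$. The code is correct on every input, so by Lemma 1 they determine $X_1+X_4$. Together with $W$ they determine $X_1$. Inequality (1) now gives

$$
H(X_1|Y_4)=H(X_1|W)\ge H(X_1|Y_3,W)+H(X_1|Y_2,W)=\nu_{12}+\nu_{13}.
$$

The last equality holds because each of $(Y_3,Y_4)$ and $(Y_2,Y_4)$ already determines $X_4$. This proves (6). The same inequality holds for the other three relays.

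Let $\bar H$ be the average of the four numbers $H(Y_a)$, and $\bar\nu$ the average of the six numbers $\nu_{ij}$. Averaging (5) and (6) gives $2\bar H\ge4-\bar\nu$ and $3-\bar H\ge3\bar\nu$. Hence $6\bar H\ge9+\bar H$, and $l/k\ge\bar H\ge9/5$. ∎

### B. The case of $\min\{m,n\}>4$

Theorem 3 already shows that $2/\mu$ is never tight in this range.

**Proposition 5.** *A connected sum-network has linear coding capacity at least $25/61$ if $\mu=5$, and at least $10/(5\mu-2)$ if $\mu\ge6$. Both bounds exceed $2/\mu$.*

*Proof.* Assume $m=\mu$. For $m\ge6$, send the sum of four sources by Theorem 3, and the sum of the others at rate $2/(m-4)$. This takes $9/5+(m-4)/2=(5m-2)/10$ uses of the network per sum.

For $m=5$, use five blocks of five symbols, one block for each $a\in[5]$. In block $a$, forward source $a$ uncoded and apply the code of Theorem 3 to the other sources. An edge with $1,2,3,4,5$ upstream sources carries $25,47,60,61,50$ symbols respectively. ∎

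For large $\mu$ we can do much better. Suppose each edge carries its partial sum and half of each upstream message. If two edges carry different halves of every message they share, a node can recover those messages and avoid counting them twice. The difficulty is that edges with a common ancestor may carry the same half. The next lemma deals with this at a small cost that does not depend on the size or depth of the network. It uses Reed–Solomon checks to recover small differences, as in set reconciliation [14].

A *union sequence* on $[N]$ is a finite sequence of subsets in which each term is either a singleton or the union of two specified earlier terms. A set may occur more than once, and its occurrences count as different terms.

**Lemma 6.** *Let $L\ge2$ be an integer, and let $Z_i=(a_i,b_i)\in\overline F^{\,2}$ for $i\in[N]$. To each term $D$ of a union sequence one can assign a linear function of $Z_D$, called its summary, with these properties:*

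*(a) the summary of a union is a linear function of the summaries of its two specified terms;*

*(b) the summary of $D$ determines $\sum_{i\in D}Z_i$;*

*(c) it has at most $|D|+2N/L+L^{L+1}$ symbols.*

*Proof.* Fix distinct nonzero $\theta_1,\dots,\theta_N\in\overline F$, and put

$$
R=L^{L+1},\qquad j(D)=\lfloor L|D|/N\rfloor,\qquad r(D)=L^{L-j(D)}.
$$

We partition each term $D$ into a *pool* and some *classes*, in a way that does not depend on the values $Z_i$. The classes of a term have distinct *colours* $c\in\overline F$. Each colour is introduced only once in the whole sequence, on a set denoted $E_c$. The summary of $D$ consists of

* $Z_i$, for each $i$ in the pool;
* $a_i+cb_i$, for each $i$ in a class of colour $c$;
* the checks $\sum_{i\in J}\theta_i^{\,p}b_i$, $0\le p<r(D)$, for each class $J$.

Call a class of $D$ *small* if it has fewer than $Lr(D)$ elements. We maintain four invariants.

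1. The pool has fewer than $R$ elements.
2. A class $J$ of colour $c$ satisfies $J\subseteq E_c\subseteq D$.
3. Every class has more than $r(D)$ elements.
4. The small classes have total size at most $|D|-j(D)N/L$.

A singleton is placed in its pool, and the invariants hold.

Now consider a union $D\cup D'$ with $|D|\ge|D'|$, and write $r=r(D)\le r(D')$. Keep the pool and the classes of $D$. Add to the pool those elements of the pool of $D'$ that are outside $D$.

Let $J$ be a class of $D'$ with colour $c$ and $J\not\subseteq D$. No class of $D$ has colour $c$, since otherwise invariant 2 would give $J\subseteq E_c\subseteq D$. So each $i\in J\cap D$ either lies in the pool of $D$ or has different colours in the two summaries. In both cases we can compute $Z_i$. Subtracting these contributions from the checks of $J$ gives the first $r$ checks of $J\setminus D$.

If $|J\setminus D|\le r$, these checks form a Vandermonde system that determines $b_i$, and hence $Z_i$, for all $i\in J\setminus D$. Put these elements in the pool. Otherwise make $J\setminus D$ a class of colour $c$.

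After treating all such $J$, repeat the following while the pool has at least $R$ elements: move $R$ of them to a new class, with a colour never used before. Finally keep only the first $r(D\cup D')\le r$ checks of each class. All these operations are linear, which gives (a).

Invariants 1 and 2 clearly persist. Every class now has more than $r$ elements, which gives invariant 3. For invariant 4 there are two cases.

* If $j(D\cup D')>j(D)$, then $Lr(D\cup D')\le r$, so no class is small.
* If $j(D\cup D')=j(D)$, the classes formed from the pool are not small, since $R\ge Lr$. So every small class is either a small class of $D$ or a subset of $D'\setminus D$. Their total size has grown by at most $|D\cup D'|-|D|$.

The check with $p=0$, together with the values $a_i+cb_i$, gives the sum of the $Z_i$ over a class. This proves (b).

Apart from the checks, a summary has at most $|D|+R$ symbols. By invariants 3 and 4, the small classes have at most $N/L$ checks in total. Every other class $J$ has at most $|J|/L$ checks. This proves (c). ∎

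Applied directly to the sources, Lemma 6 gives a rate of only about $2/m$. The gain comes from applying it to sums of pairs of sources.

**Theorem 7.** *Over every finite field, every connected sum-network has linear coding capacity at least*

$$
\Bigl(3-O\Bigl(\frac{\log\log\mu}{\log\mu}\Bigr)\Bigr)\frac1\mu
$$

*as $\mu\to\infty$, where the implied constant is absolute.*

*Proof.* Assume $m=\mu$, and first let $m$ be even. Fix a partition of the sources into $N=m/2$ pairs. Give each source two symbols, and put $Z_\pi=X_i+X_{i'}$ for each pair $\pi=\{i,i'\}$.

For $A\subseteq[m]$, let $D(A)$ be the set of pairs contained in $A$. Call $i\in A$ *unpaired in $A$* if its partner is outside $A$. An edge with upstream set $A$ will carry $X_i$ for each unpaired $i$, and a summary of $D(A)$ if this set is nonempty.

We process the nodes in topological order, combining the inputs of each node two at a time. Consider two inputs with sets $A$ and $B$. An element unpaired in $A\cup B$ is unpaired in $A$ or in $B$, so its message is available. A pair $\pi\in D(A\cup B)$ outside $D(A)\cup D(B)$ has one element unpaired in $A$ and the other unpaired in $B$, so $Z_\pi$ is available.

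Thus $D(A\cup B)$ is formed by successive unions from $D(A)$, $D(B)$ and singletons whose values are known. The nonempty sets formed throughout the network make up one union sequence. Lemma 6 supplies summaries that the nodes can compute. At a terminal all pairs are present, so the summary gives the total sum.

Now run this code for every partition into pairs, on separate source symbols, and concatenate the messages. Let $|A|=a$. On average over the partitions, $A$ has $a(m-a)/(m-1)$ unpaired elements and contains $a(a-1)/(2(m-1))$ pairs. So its average message length is at most

$$
\frac{2a(m-a)+a(a-1)/2}{m-1}+\frac mL+L^{L+1}
\le\frac{2m^2}{3(m-1)}+\frac mL+L^{L+1},
$$

where we used $2am-3a^2/2\le2m^2/3$.

For large $m$ take $L=\lfloor\log m/(2\log\log m)\rfloor$, so that $L^{L+1}\le\sqrt m\,\log m$. Each partition delivers two sums. Hence

$$
\frac lk\le\frac m3+O\Bigl(\frac{m\log\log m}{\log m}\Bigr).
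$$

If $m$ is odd, forward one source uncoded, which adds one to $l/k$. ∎

### C. The case of two relays per terminal

We now show that Theorem 2 gives the capacity of $\mathcal B_m$ to first order, and that no two-relay network is asymptotically worse.

A terminal hearing relays with sets $A$ and $B$ needs $\Sigma_{A\cap B}$. The next lemma provides this sum when the first relay sends about $m-|B|$ symbols per sum and the second sends only a small fraction of each of its messages. It was suggested by the low-bandwidth evaluation of linear functions of Reed–Solomon-coded data by Shutty and Wootters [15]. The proof uses the nearly invariant spaces of monomials from the interference alignment scheme of Cadambe and Jafar [16].

**Lemma 8.** *Fix an integer $T\ge2$ and put $r=T^2$. For all $m$ large enough in terms of $T$, there are subspaces*

$$
V_0^\tau\subseteq V_1^\tau\subseteq\dots\subseteq V_m^\tau\subseteq\overline F^{\,m}\quad(\tau\in[r]),\qquad \dim V_x^\tau\le x+4m/T,
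$$

*and $r\times r$ matrices $\Phi_{B,i}$, for nonempty $B\subseteq[m]$ and $i\in[m]$, such that*

*(a) $\Phi_{B,i}=0$ for $i\notin B$;*

*(b) $\operatorname{rank}(I-\Phi_{B,i})\le T$ for $i\in B$;*

*(c) $(\Phi_{B,i}(\sigma,\tau))_{i\in[m]}\in V^\tau_{m-|B|}$ for all $\sigma,\tau\in[r]$.*

*Proof.* Take variables $\eta$ and $\xi_{s,\sigma}$, for $s\in[T]$ and $\sigma\in[r]$. Let $M^\tau(g,d)$ be the space of polynomials that have degree less than $d$ in $\eta$, have degree less than $g$ in each $\xi_{s,\sigma}$ with $\sigma\ne\tau$, and involve no $\xi_{s,\tau}$. Its dimension is $g^{T(r-1)}d$.

Fix $g$ with $(1+1/g)^{T(r-1)}\le1+1/T$. Put $q=g^{T(r-1)}$ and $d_x=\lceil(x+m/T)/q\rceil$. Let $V_x^\tau$ be the image of $M^\tau(g+1,d_x)$ under evaluation at points $P_1,\dots,P_m$, chosen below. These spaces are nested. For $m\ge qT$,

$$
\dim V_x^\tau\le(1+1/T)(x+m/T+q)\le x+4m/T.
$$

Fix $B$ and $\tau$, and put $x=m-|B|$. We want $f_{1,\tau},\dots,f_{T,\tau}\in M^\tau(g,d_x)$ with

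$$
f_{s,\tau}(P_i)=0\quad(i\notin B,\ s\in[T]),\qquad
\sum_s(\xi_{s,\tau}f_{s,\tau})(P_i)=1\quad(i\in B). \tag{7}
$$

We first show that this linear system has full row rank for some choice of points. Over an infinite field, a space of polynomials of dimension at least $b$ has $b$ points at which evaluation is surjective. Choose the $x$ points with $i\notin B$ in this way for $M^\tau(g,d_x)$. The kernel $K$ of this evaluation has dimension at least $m/T$.

The polynomials in $K$ involve no $\xi_{s,\tau}$. So $\sum_s\xi_{s,\tau}K$ is a direct sum, of dimension at least $m$. Choose the points with $i\in B$ so that evaluation on this space is surjective. With these choices, (7) has full row rank.

Hence some maximal minor of (7) is a nonzero polynomial in the coordinates of the points. Multiply these minors over all $B$ and $\tau$, and choose $P_1,\dots,P_m$ where the product is nonzero. All the systems (7) are then solvable.

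For a given $B$, define

$$
\Phi_{B,i}(\tau,\tau)=0,\qquad
\Phi_{B,i}(\sigma,\tau)=-\sum_s\xi_{s,\sigma}(P_i)f_{s,\tau}(P_i)\quad(\sigma\ne\tau).
$$

Property (a) follows from (7). For $i\in B$, every entry of $I-\Phi_{B,i}$, including the diagonal entries, equals $\sum_s\xi_{s,\sigma}(P_i)f_{s,\tau}(P_i)$. This is a sum of $T$ matrices of rank at most one, which gives (b). For $\sigma\ne\tau$ we have $\xi_{s,\sigma}f_{s,\tau}\in M^\tau(g+1,d_x)$, which gives (c). ∎

To divide the work between the two relays, we solve a continuous version of (2) and (3). Put $\gamma=1-1/\sqrt2=1/(2+\sqrt2)$.

**Lemma 9.** *There is a function $\omega:[0,1]^2\to[0,1]$, nonincreasing in its first argument, such that for all $x,y$,*

$$
\omega(x,y)+\omega(y,x)\ge1,\qquad \int_0^{1-y}\omega(u,y)\,du\le\gamma.
$$

*Proof.* Define

$$
h(y)=\begin{cases}
1/2,&0\le y\le\gamma,\\
\gamma/y-\gamma^2/(2y^2),&\gamma\le y\le1/2,\\
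1-\gamma/(1-y),&1/2\le y\le1-\gamma,\\
0,&1-\gamma\le y\le1.
\end{cases}
$$

Since $2\gamma^2-4\gamma+1=0$, the function $h$ is continuous. It is nonincreasing, with values in $[0,1/2]$. Put $\omega(x,y)=1-h(y)$ for $x\le y$, and $\omega(x,y)=h(x)$ for $x>y$. Monotonicity and the first inequality follow at once.

Call the integral $G(y)$. For $y\ge1/2$ it equals $(1-y)(1-h(y))=\min\{\gamma,1-y\}$. For $y\le1/2$,

$$
G(y)=y(1-h(y))+\int_y^{1-y}h(u)\,du.
$$

Its derivative is $1-2h(y)-yh'(y)-h(1-y)$. This clearly vanishes on $(0,\gamma)$. It also vanishes on $(\gamma,1/2)$, where $2h(y)+yh'(y)=\gamma/y$ and $h(1-y)=1-\gamma/y$. So $G(y)=G(1/2)=\gamma$ on $[0,1/2]$. ∎

**Theorem 10.** *Over every finite field, every two-relay network with $m$ sources has linear coding capacity at least $(2+\sqrt2-o(1))/m$, where the $o(1)$ term depends only on $m$. In particular, the capacity and the linear coding capacity of $\mathcal B_m$ are both $(2+\sqrt2-o(1))/m$.*

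*Proof.* Fix $T$, and let $m$ be large enough for Lemma 8. Take $k=Tr$. Regard each message as a polynomial $X_i(z)$ of degree less than $T$ with coefficients in $\overline F^{\,r}$. Give each relay its own $T$ evaluation points in $\overline F$, all points being distinct.

For a set $A$ and a point $\alpha$, the *level-$x$ sketch* consists of the values

$$
\sum_{i\in A}v_i\,X_i(\alpha)_\tau,\qquad \tau\in[r],\ v\in V_x^\tau.
$$

By linearity, it can be represented by at most $r\min\{|A|,\,x+4m/T\}$ symbols. It determines the sketches of all lower levels.

Consider a relay with set $A$ and points $\alpha_1,\dots,\alpha_T$. For $0\le x\le m$, put

$$
n_A(x)=\bigl\lceil T\,\omega(x/m,\,1-|A|/m)\bigr\rceil.
$$

This is nonincreasing in $x$ and at most $T$. For $1\le j\le n_A(0)$, let $x_j$ be the largest integer $x\le m$ with $n_A(x)\ge j$. The relay sends

1. the polynomial $\Sigma_A(z)$;
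2. the polynomial $(I-\Phi_{A,i})X_i(z)$, for each $i\in A$;
3. the level-$x_j$ sketch at $\alpha_j$, for each $j\le n_A(0)$.

Item 1 ensures $l\ge k$, so all other edges can forward their inputs.

A terminal hearing one relay needs only item 1 and its direct edges. Suppose a terminal hears two relays, with sets $A$ and $B$. Put $x=m-|B|$ and $y=m-|A|$. By Lemma 8(a), at every point $\alpha$,

$$
\Sigma_{A\cap B}(\alpha)=\sum_{i\in A}\Phi_{B,i}X_i(\alpha)+\sum_{i\in A\cap B}(I-\Phi_{B,i})X_i(\alpha).
$$

The second sum is known from item 2 of the second relay. By Lemma 8(c), the first sum is determined by the level-$x$ sketch of $A$ at $\alpha$.

The terminal therefore learns $\Sigma_{A\cap B}$ at $n_A(x)$ points of the first relay. By symmetry it also learns it at $n_B(y)$ points of the second. Lemma 9 gives $n_A(x)+n_B(y)\ge T$, so interpolation recovers $\Sigma_{A\cap B}(z)$. Item 1 and the direct edges then give the total sum.

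It remains to count symbols. By monotonicity of $\omega$ and Lemma 9,

$$
\sum_j\min\{|A|,x_j\}=\sum_{x=1}^{|A|}n_A(x)\le m+Tm\gamma.
$$

So item 3 takes at most $r(5m+Tm\gamma)$ symbols. By Lemma 8(b), item 2 takes at most $T^2m=rm$ symbols. Therefore

$$
\frac lk\le1+m\Bigl(\gamma+\frac6T\Bigr).
$$

Since $T$ is arbitrary, this proves the first statement. The second follows from it and Theorem 2. ∎

## IV. Discussion

Table I summarizes the results. The cases $\mu=2,3$ are from [3] and [6].

| Networks | Bound of [6] | Worst-case capacity |
|---|---|---|
| $\mu=2$ | $1$ | $=1$ |
| $\mu=3$ | $2/3$ | $=2/3$ |
| $\mu=4$ | $1/2$ | $=5/9$ |
| $\mu=5$ | $2/5$ | $\ge25/61$ |
| $\mu\ge6$ | $2/\mu$ | between $10/(5\mu-2)$ and $(2+\sqrt2)/\mu$ |
| $\mu\to\infty$ | $2/\mu$ | between $(3-o(1))/\mu$ and $(2+\sqrt2)/\mu$ |
| Two-relay, $m\le n$, $m\to\infty$ | $2/m$ | $=(2+\sqrt2-o(1))/m$ |

*Table I. Worst-case zero-error capacity of connected sum-networks over a finite field.*

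The leading constant for general networks remains open between $3$ and $2+\sqrt2$. By Theorem 10, an upper bound below $(2+\sqrt2-\varepsilon)/m$ for large $m$ needs examples that are not two-relay networks. Terminals that hear three relays, and relays that feed other relays, are the natural candidates.

The network $\mathcal B_m$ has exponentially many terminals. Our upper bounds therefore do not settle the case $m=n$, although the lower bounds apply to it.
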